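# Ghost edges of convex polygons and sharp resolution limits for edge identification by redescending M-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the asymptotic objective function of the cluster method of Müller and Garlipp (2005) for observations that are uniform on the boundary of a convex $L$-gon and blurred by normal errors of scale $\sigma$. If $\sigma$ is small and no angle bisector passes through a second vertex, we determine all local maxima: there is one for each edge, and one for each diagonal whose two bisector rays are disjoint. The largest possible number of such diagonals is $L^2/3+O(L)$.

Let $D$ be the diameter and $d$ the least distance of a vertex from a line through two other vertices, and let $d/(\sigma\sqrt{\log(2+D/\sigma)})$ tend to infinity. Ranking the local maxima by height, cluster size or topological prominence gives the true edges when $d^2/(D\sigma)$ stays a fixed amount above $2\sqrt{2\pi}$, $8/\sqrt{2\pi}$ or $\sqrt{2\pi}$, respectively. Rectangles show that all three constants are sharp. In the same regime, a rule based on the ratio of prominence to height needs no condition on $d^2/(D\sigma)$.

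**Keywords:** M-estimation, regression cluster, orthogonal regression, edge identification, Hough transform, spurious local maxima, persistence.

**AMS Subject classification:** 62H30, 62H35, 62G35, 52A10

## 1 Introduction

An edge detector applied to a noisy picture of a polygon returns points scattered along the sides, so each side is a regression cluster. Morgenthaler (1990) suggested finding regression clusters as local maxima of the objective function of a redescending M-estimator. Some local maxima belong to no cluster, and Chen et al. (2001) and Arslan (2002) developed criteria for discarding them.

Müller and Garlipp (2005) let the scale of the M-estimator tend to zero. They proved consistency for the local maxima of an asymptotic objective function $h$, which does not depend on the score function. They attributed the difficulty of choosing among the local maxima to small samples and large scales, and proposed to keep the highest maxima or those with the largest clusters. Their evidence for these rules consists of contour plots for two clusters, where two parallel lines give a low third maximum, and of the image of a triangle. This leaves open what the local maxima of $h$ are for other shapes, and when the rules select the right ones.

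In computer vision, $h$ is a smoothed Hough or Radon transform (Deans 1981). The butterfly pattern produced by a single segment is classical (Leavers and Boyce 1986), and the exact transform determines a convex polygon (Rosenfeld and Weiss 1995). Goldenshluger and Zeevi (2004) gave an asymptotic theory for the global maximum. For filled rectangles, it has been observed that a diagonal receives the most votes (Bektešević and Vinković 2017). Recently Ferner et al. (2025) and Huber et al. (2026) proposed to rank peaks by persistence, also called prominence, and the latter proved stability under perturbations of the sample. We know of no earlier characterization of the false maxima for polygons, nor of sharp conditions under which these rankings exclude them.

We give both for convex polygons and normal errors. The false maxima obey a simple rule about angle bisectors. At small noise a triangle has none, whereas two thirds of the diagonals of an $L$-gon can produce one. All three rankings have a worst-case resolution limit of order $\sqrt{D\sigma}$, the geometric mean of the object size and the noise level, and we find the exact constants. Prominence gains a factor $\sqrt2$ in resolution over height and no more. Since these limits are properties of $h$, they are not caused by a small sample or a large scale parameter.

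Section 2 describes the model. Section 3 locates the false maxima and Section 4 counts them. Section 5 gives the resolution limits, together with a rule that works down to the order $\sigma\sqrt{\log(D/\sigma)}$. Section 6 returns to the M-estimator itself. The appendix contains the proofs.

## 2 Clustering of edge points by orthogonal regression

Let $P\subset\mathbb R^2$ be a convex polygon with $L\ge3$ vertices, no three collinear, and with perimeter $U$. We observe independent copies $Z_1,\dots,Z_N$ of $X+\sigma E$. Here $X$ is uniform on $\partial P$, and $E$ is independent of $X$ and rotationally symmetric. Let $f$ and $F$ be the density and distribution function of a coordinate of $E$. This is the errors-in-variables mixture of Müller and Garlipp (2005, Section 4), with one cluster for each edge. It idealizes the output of an edge detector.

We write a line as $x=\{z;\ a^\top z=b\}$ with $\|a\|=1$, and identify $(a,b)$ with $(-a,-b)$. For a symmetric score function $\rho$ and a scale $s_N$, the objective function is

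$$H_N(x)=\frac1{Ns_N}\sum_{n=1}^N\rho\left(\frac{a^\top Z_n-b}{s_N}\right).$$

If $s_N\to0$ slowly enough, $U H_N$ converges to

$$h(x)=\frac1\sigma\int_{\partial P}f(t_z)\,dz,\qquad t_z:=\frac{b-a^\top z}{\sigma},$$

where $dz$ is arc length. The factor $U$ only simplifies the formulas. For normal errors, a normal score and a fixed scale $s$, the limit is the same function with $\sigma^2+s^2$ in place of $\sigma^2$.

An edge $e=[u,v]$ of length $\ell_e$ contributes

$$h_e=\frac{\ell_e}{\sigma}\,G(t_u,t_v)=c_e\,|F(t_u)-F(t_v)|,\qquad G(t,t'):=\int_0^1f((1-y)t+yt')\,dy. \tag{1}$$

The second expression requires $t_u\ne t_v$. In it, $c_e=\ell_e/(\sigma|t_u-t_v|)\ge1$ is the cosecant of the angle between $x$ and $e$.

Let $\mathcal M$ be the set of local maxima of $h$. We attach three numbers to $x\in\mathcal M$.

- Its *height* is $h(x)$.
- Its *size* $m(x)$ is $U$ times the probability that no line of $\mathcal M$ is closer to $Z_1$ than $x$.
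- Its *prominence* is $\mathrm{pr}(x)=h(x)-\sup_\gamma\min_\gamma h$, where $\gamma$ runs over the paths of lines from $x$ to a strictly higher line. For a global maximum we put $\mathrm{pr}(x)=h(x)$.

Up to the treatment of ties, prominence is the persistence of $x$ in the superlevel sets of $h$ (Chazal et al. 2013).

We use the following conditions.

[1] $f$ is continuous and $tf(t)\to0$ as $t\to\infty$.

[2] $E$ is standard normal, so that $f=\varphi$ and $F=\Phi$.

[3] No bisector of an interior angle of $P$ passes through a second vertex.

## 3 Local maxima at the diagonals

The *bisector ray* of a vertex $u$ is the closed half-line from $u$ which halves the interior angle. We call $[u,v]$ a *ghost diagonal* if the bisector rays of the vertices $u$ and $v$ are disjoint. Let $g(P)$ be the number of ghost diagonals.

Let $T_u$ be the unit direction of the ray at $u$, turned clockwise by a right angle. A diagonal $[u,v]$ splits the angle at $u$ into $\beta_1,\beta_1'$ and the angle at $v$ into $\beta_2,\beta_2'$. We label them so that $\beta_1$ and $\beta_2$ lie on opposite sides of the diagonal, and put

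$$j_i=\frac1{\sin\beta_i}-\frac1{\sin\beta_i'},\qquad i=1,2.$$

**Lemma 1** *For distinct vertices $u,v$ the following are equivalent:*

*a) their bisector rays are disjoint;*

*b) $T_u^\top(v-u)\cdot T_v^\top(u-v)>0$;*

*c) $[u,v]$ is a diagonal and $j_1j_2>0$.*

*In this case $T_u^\top T_v<0$.*

For a ghost diagonal we choose the labels with $j_1,j_2>0$. Then $\beta_i<\beta_i'$ and $\beta_i<\pi/2$, so the diagonal and the two edges belonging to $\beta_1,\beta_2$ form the letter Z.

**Theorem 1** *Let $P$ be fixed and $\sigma\to0$.*

*a) Under [1], for each ghost diagonal there are local maxima $x_\sigma$ of $h$ which converge to its line and satisfy*

$$h(x_\sigma)\to\frac1{\sin\beta_1}+\frac1{\sin\beta_2},\qquad \liminf_{\sigma\to0}\mathrm{pr}(x_\sigma)>0.$$

*b) Under [2] and [3], for all small $\sigma$ the function $h$ has exactly $L+g(P)$ local maxima, all with negative definite Hessian. One converges to the line of each edge and one to the line of each ghost diagonal.*

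Thus the ghosts keep a positive height and prominence as the noise vanishes. If $P$ has an inscribed circle touching all sides, then all rays meet at its center and $g(P)=0$. This covers every triangle. In a rectangle which is not a square, both diagonals are ghosts.

## 4 Number of ghost diagonals

**Theorem 2** *a) Every convex $L$-gon satisfies $g(P)\le L^2/3$. For each $L\ge3$ there is a convex $L$-gon satisfying [3] with*

$$g(P)\ge\left\lfloor\frac{L(L-3)}3\right\rfloor .$$

*b) Let $\Gamma$ be a closed convex $C^2$ curve of positive curvature, and let $P_L$ have $L$ vertices on $\Gamma$, equally spaced in arc length. Then $g(P_L)/L^2$ converges. The limit is zero if and only if $\Gamma$ has constant width.*

Under [2] and [3], the largest possible number of local maxima at small $\sigma$ therefore lies between $\lfloor L^2/3\rfloor$ and $\lfloor L^2/3\rfloor+L$. We do not determine it more precisely. Part b) shows that quadratic growth needs no special construction. It occurs, for example, for every ellipse other than a circle.

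## 5 Selection of the true edges among the local maxima

For a fixed polygon and small $\sigma$, the ghosts are much lower than the edges. We now ask how small $\sigma$ has to be, uniformly over all convex polygons. Condition [2] is assumed throughout this section, and [3] is not needed.

Let $D$ be the diameter of $P$, and let $d$ be the least distance from a vertex to a line through two other vertices. Put

$$R=\frac{d}{\sigma\sqrt{\log(2+D/\sigma)}}.$$

A large $R$ means that all details of the polygon are far above the noise level.

The *height rule*, the *size rule* and the *prominence rule* are given the true $L$. They select the $L$ local maxima with the largest value of the respective quantity. The first two are the rules of Müller and Garlipp (2005, Section 6).

The *ratio rule* does not use $L$. It selects all $x\in\mathcal M$ with $\mathrm{pr}(x)>\frac34h(x)$. Comparing a valley with a peak by their ratio is a familiar device in cluster analysis, see Hennig (2010).

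A rule *identifies the edges* if it selects exactly $L$ lines and, for each edge, one of them passes within $\sigma$ of both endpoints.

**Theorem 3** *Assume [2], and let*

$$\kappa_{\rm height}=2\sqrt{2\pi},\qquad \kappa_{\rm size}=\frac8{\sqrt{2\pi}},\qquad \kappa_{\rm prominence}=\sqrt{2\pi}.$$

*For every $\epsilon\in(0,1)$ there is $R_0$ such that the following holds for all convex polygons and all $\sigma$ with $R\ge R_0$. In a) and b), take any of the three ranking rules and its constant $\kappa$.*

*a) If $d^2\ge(1+\epsilon)\kappa D\sigma$, the rule identifies the edges.*

*b) If $P$ is a rectangle and $d^2\le(1-\epsilon)\kappa D\sigma$, the rule selects the maxima at the two long sides and at the two diagonals. It misses both short sides.*

*c) The ratio rule identifies the edges.*

The theorem rests on five lemmata, which also give Theorem 1 b). They hold for all sufficiently large $R$. Their $o$ and $O$ terms refer to $R\to\infty$ and are uniform in $P$ and $\sigma$. We call a line *near* a vertex if their distance is at most $d/\sqrt R$.

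**Lemma 2** *Every local maximum of $h$ is near exactly two vertices.*

**Lemma 3** *For each edge $e$, exactly one local maximum $x_e$ is near both endpoints of $e$. Its Hessian is negative definite, and its distance from these endpoints is $o(\sigma)$. Its height and its prominence are both $(1+o(1))\ell_e/(\sqrt{2\pi}\,\sigma)$, and $m(x_e)\ge(1-o(1))\ell_e$.*

**Lemma 4** *A local maximum $x$ near both endpoints of a diagonal satisfies*

$$h(x)\le(2+o(1))\frac Dd,\qquad \mathrm{pr}(x)\le\left(\tfrac12+o(1)\right)h(x),\qquad m(x)\le\left(\frac8{\sqrt{2\pi}}+o(1)\right)\frac{\sigma D}d+O(\sigma).$$

**Lemma 5** *Fix $\eta>0$. Take a diagonal with $|j_1|,|j_2|\ge\eta M$, where $M$ is the largest of the four numbers $1/\sin\beta_i$, $1/\sin\beta_i'$. Then at most one local maximum is near both endpoints. If there is one, the diagonal is a ghost and the Hessian is negative definite. Moreover, this line crosses the edges belonging to $\beta_1,\beta_2$, and its distances from the endpoints of the diagonal, divided by $\sigma$, tend to infinity.*

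**Lemma 6** *For rectangles with $R\to\infty$ and $d/D\to0$, the function $h$ eventually has exactly six local maxima. The two at the diagonals have*

$$h(x)\sim\frac{2D}d,\qquad \mathrm{pr}(x)\sim\frac Dd,\qquad m(x)\sim\frac8{\sqrt{2\pi}}\,\frac{\sigma D}d .$$

*The two at the short sides have size $(1+o(1))d$.*

## 6 Application to the M-estimator

The theorems above concern $h$. The ghosts and the failure of the height rule pass to large samples under mild conditions.

**Corollary 1** *Let $\rho$ be a continuous, symmetric, unimodal density, and let $s_N\to0$ and $Ns_N^2\to\infty$.*

*a) Assume [1], and choose a neighborhood of the line of each ghost diagonal. For every sufficiently small fixed $\sigma$, with probability tending to one, $H_N$ has a local maximum in each of these neighborhoods.*

*b) Assume [2], and fix a rectangle and $\sigma$ to which Theorem 3 b) applies with $\kappa_{\rm height}$. With probability tending to one, $H_N$ has four local maxima which are higher than all its values at lines near both endpoints of a short side.*

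For an impression of the magnitudes, take a rectangle of length $1000\sigma$. The leading term of the height threshold corresponds to a width of about $71\sigma$. This figure is only indicative, since we do not compute $R_0$.

## 7 Appendix: Proofs

**Proof of Lemma 1.** Put $u=(0,0)$ and $v=(r,0)$ with $r>0$. The interior angles are less than $\pi$, so the rays have directions $(\cos\psi_1,\sin\psi_1)$ and $-(\cos\psi_2,\sin\psi_2)$ with $|\psi_i|<\pi/2$.

If $\psi_1\psi_2>0$, the rays enter opposite half-planes and are disjoint. If $\psi_1\psi_2=0$, one ray contains the other vertex. If $\psi_1\psi_2<0$, they enter the same half-plane at acute angles to $[u,v]$ and meet. The last case always occurs for an edge.

The product in b) is $r^2\sin\psi_1\sin\psi_2$, so a) and b) are equivalent. For a diagonal with $\beta_1$ on the upper side we have $\psi_i=(\beta_i-\beta_i')/2$. Since $\beta_i+\beta_i'<\pi$, the number $j_i$ has the sign of $-\psi_i$. This gives the equivalence with c). Finally, $T_u^\top T_v=-\cos(\psi_1-\psi_2)<0$ if $\psi_1\psi_2>0$. □

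**Preliminaries for Lemmas 2–6.** By scaling we take $\sigma=1$. Put $K=d/\sqrt R$, so that a line is near $v$ if and only if $|t_v|\le K$. We have $K^2=R\log(2+D)$ and $d^2=RK^2$. Hence, for all fixed $c,C>0$,

$$K\to\infty,\qquad K/d\to0,\qquad D^Ce^{-cK^2}\to0,\qquad D^Ce^{-cd^2}=o(e^{-K^2}). \tag{2}$$

Any two vertices are at least $d$ apart, and $L\le U\le\pi D$. The least width of a triangle is its least altitude, so the values of $t$ at any three vertices have range at least $d$. Consequently, if a line is near two vertices, then

$$|t_z|\ge d-K\quad\text{for every other vertex }z. \tag{3}$$

For a pair of vertices put $u=(0,0)$, $v=(r,0)$ and $a=(\sin\theta,\cos\theta)^\top$ with $\cos\theta>0$. The lines near both vertices form the square $|t_u|,|t_v|\le K$, and

$$\tau:=t_u-t_v=r\sin\theta .$$

By (3), each other vertex stays on one side of the line throughout this square. By convexity, an edge containing neither $u$ nor $v$ has both endpoints on the same side.

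Let $e\ne[u,v]$ be an edge at $u$ or $v$ which forms the angle $\beta$ with $[u,v]$. Then $c_e=1/\sin(\beta\pm\theta)$. Since $r\sin\beta\ge d$ and $|\theta|\le\pi K/r$, on the square we have

$$c_e=\frac{1+o(1)}{\sin\beta}\le(1+o(1))\frac rd,\qquad \frac{dc_e}{d\tau}=O\!\left(\frac{c_e^2}r\right),\qquad 0\le\frac{d^2c_e}{d\tau^2}=O\!\left(\frac{c_e^3}{r^2}\right). \tag{4}$$

Convexity in $\tau$ holds because $1/c_e=\sin\beta\sqrt{1-\tau^2/r^2}\pm(\tau/r)\cos\beta$ is positive and concave.

For a diagonal, let $\beta_1$ be on the upper side. Put $t_1=t_u$ and $t_2=-t_v$, so that $\tau=t_1+t_2$. Then (1) gives

$$h=S_1+S_2+\Delta,\qquad S_i=A_iF(t_i)+B_iF(-t_i), \tag{5}$$

where $A_i=1/\sin(\beta_i+\theta)$ and $B_i=1/\sin(\beta_i'-\theta)$. The remainder $\Delta$ collects the tail terms at the far endpoints of the four edges at $u$ and $v$, and the contributions of all other edges. On the square, each $t_z$ and its first two derivatives are $O(D)$. So by (2)–(4), $\Delta$ and its first two derivatives are $o(e^{-K^2})$.

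**Proof of Lemma 2.** By (3), no line is near three vertices. Suppose that a local maximum is near at most one.

If the line missed $P$, then $\partial h/\partial b=\int\varphi'(t_z)\,dz$ would not vanish. So it meets an edge $e_0$, and $|t_z|\le D$ on $P$.

Let $u$ be a vertex closest to the line. Then $|t_v|>K$ for all other vertices $v$. Rotate the line while keeping $t_u$ fixed, and let primes denote derivatives with respect to the angle. We have $|t_z'|,|t_z''|\le D$ on $P$. We distinguish two kinds of edges.

If $|t_z|\ge K/2$ on all of $e$, then $h_e''=O(D^Ce^{-K^2/8})$ for an absolute constant $C$.

Otherwise the values of $t$ at the endpoints of $e$ differ by at least $K/2$, so $c_e\le D$. Write $h_e=c_ew_e$ as in (1). Each endpoint of $e$ either is $u$ or has $|t|>K$, so $w_e'$ and $w_e''$ are $O(D^Ce^{-K^2/2})$. The cosecant satisfies $|c_e'|\le c_e^2$ and $c_e''=2c_e^3-c_e\ge1$. After enlarging $C$, we get

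$$h_e''\ge w_e-O(D^Ce^{-K^2/2}).$$

The edge $e_0$ is of the second kind and has $w_{e_0}\ge\Phi(K)-\frac12$. Summing over the edges and using (2) gives $h''\ge\frac12-o(1)$. This is impossible at a local maximum. □

**Proof of Lemma 3.** Let $e=[u,v]$, with $P$ above the axis, and write $t=(t_u,t_v)$. By (1)–(4), on the square

$$h/\ell_e=G(t)+Q(t),\qquad Q(t)=q_1(\tau)\Phi(t_u)+q_2(\tau)\Phi(t_v)+\Delta .$$

Here the $k$th derivative of $q_i$ is $O(d^{-k-1})$ for $k=0,1,2$, and $\Delta$ is again $o(e^{-K^2})$ with its first two derivatives. In particular $Q\to0$ in $C^2$.

The Hessian of $G$ at $0$ is $-\varphi(0)\int_0^1(1-y,y)^\top(1-y,y)\,dy$, which is negative definite. So for every small fixed $\delta>0$ and large $R$, the Hessian of $h$ is negative definite on $\|t\|_\infty\le\delta$. We show that the rest of the square contains no critical point. Let $I$ be the interval with endpoints $t_u,t_v$.

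1. Suppose $I$ meets $[-1,1]$. The number $-t^\top\nabla G$ is the mean of $y^2\varphi(y)$ over $I$. For $\delta\le\|t\|_\infty\le2$ it is bounded away from zero by compactness. For $\|t\|_\infty>2$, the interval $I$ contains $[1,2]$ or $[-2,-1]$ and has length at most $2K$. Thus $-t^\top\nabla G\ge c_\delta/K$ with $c_\delta>0$. On the other hand,
$$t^\top\nabla Q=O(1/d+K/d^2)=o(1/K).$$

2. Suppose $I$ misses $[-1,1]$, and put $\mu=\min(|t_u|,|t_v|)$. The derivative of $G$ in direction $(1,1)$ has absolute value equal to the mean of $|y|\varphi(y)$ over $I$. For $\mu\le|y|\le\mu+1/\mu$ we have $|y|\varphi(y)\ge e^{-3/2}\mu\varphi(\mu)$. These $y$ make up at least the fraction $1/(\mu K)$ of $I$, so the mean is at least $e^{-3/2}\varphi(\mu)/K$. Since $\tau$ is constant in direction $(1,1)$, the corresponding derivative of $Q$ is
$$O(\varphi(\mu)/d)+o(e^{-K^2})=o(\varphi(\mu)/K).$$

On the boundary of the square, either $|\tau|\ge K/2$ or $|y|\ge K/2$ on $I$. Hence $G\le\max\{2/K,\varphi(K/2)\}$ and $h=o(\ell_e)$ there. At the center $h=(\varphi(0)+o(1))\ell_e$. So the maximum over the square is interior, and it is the unique critical point $x_e$. As $\delta$ was arbitrary, its coordinates tend to $0$. A path from $x_e$ to a higher line must cross the boundary of the square. This proves the assertions on height and prominence.

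For the size, take $z=(1-y)u+yv$ with $3K/d\le y\le1-3K/d$. By Lemma 2, any other local maximum is near a different pair of vertices. Either $u$ and $v$ lie on one side of it at distance at least $d-K$, or one of them is near it and the other is at distance at least $d-K$. In both cases its distance from $z$ is at least $K$. The distance of $x_e$ from $z$ is $o(1)$. So $z+E$ belongs to the cluster of $x_e$ whenever $\|E\|\le K/3$. This gives $m(x_e)\ge(1-o(1))\ell_e$. □

**Proof of Lemma 4.** The bound on the height follows from (4) and (5), since $1\le S_i\le\max(A_i,B_i)$.

*Prominence.* By symmetry assume $S_1\ge S_2$ at $x$, and let $S$ be the value of $S_1$ there. Then $h(x)\le2S+o(1)$. Let $e$ be the edge at $u$ with the larger $c_e$, so that $c_e\ge S$.

First translate the line until $t_1=K$ if $A_1\ge B_1$, and until $t_1=-K$ otherwise. During this motion $S_1$ does not decrease, and the far endpoints of the two edges at $u$ keep $|t|\ge d-3K$. All edges contribute nonnegatively, so $h\ge S-o(1)$ throughout. At the end, $h_e=(1-o(1))c_e$.

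Next multiply the values of $t$ at both endpoints of $e$ by a common factor which decreases from $1$ to $0$. This is realized by a continuous path of lines. By (1) and the unimodality of $\varphi$, the term $h_e$ does not decrease along it. The path ends with

$$h\ge\varphi(0)\ell_e\ge\varphi(0)(d-2K)S>h(x),$$

where we used $\ell_e\ge(d-2K)c_e$ at $x$. We have reached a higher line while keeping $h\ge(\frac12-o(1))h(x)$.

*Size.* Let $z$ lie on any edge $e$, and let $n_e$ be a unit normal of $x_e$. If $z+E$ belongs to the cluster of $x$, it is at least as close to $x$ as to $x_e$. Hence

$$|t_z-a^\top E|\le|n_e^\top E|+o(1). \tag{6}$$

In particular $|t_z|\le2\|E\|+1$. By (2) and (3), the edges containing neither $u$ nor $v$ contribute $o(1)$ to $m(x)$.

For the other four edges, choose the sign of $n_e$ so that $\|n_e-a\|=O(1/c_e)+o(1)$. For $t\ne0$ put

$$p(t):=\Pr\left(|t-a^\top E|\le|a^\top E|\right)=\Phi(-|t|/2),\qquad\text{so that}\quad\int p(t)\,dt=\frac4{\sqrt{2\pi}} .$$

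Given $E$, the interval of values $t_z$ allowed by (6) exceeds the interval in the definition of $p$ by a set of length at most $2\|n_e-a\|\|E\|+o(1)$. So the probability of (6) is at most $p(t_z)+p_e(t_z)$, where $p_e\ge0$ and $\int p_e=O(1/c_e)+o(1)$.

On $e$ we have $dz=c_e|dt|$. The two edges at $u$ cover non-overlapping ranges of $t$, and so do the two edges at $v$. Therefore

$$m(x)\le\left(\frac4{\sqrt{2\pi}}+o(1)\right)\sum_{i=1}^2\max(A_i,B_i)+O(1),$$

and (4) completes the proof. □

**Proof of Lemma 5.** Constants may depend on $\eta$, and primes now denote derivatives in $\tau$. Put $J_i=A_i-B_i$ and $\lambda=M/r$, so that $1/D\le\lambda\le1/d$. By (4), $J_i=(1+o(1))j_i$ on the square. The first derivatives of $A_i,B_i$ are $O(M\lambda)$, and the second derivatives are nonnegative and $O(M\lambda^2)$. Differentiating (5) gives

$$\partial_ih=J_i\varphi(t_i)+W+o(e^{-K^2}), \tag{7}$$

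$$\partial_i\partial_kh=-\delta_{ik}J_it_i\varphi(t_i)+J_i'\varphi(t_i)+J_k'\varphi(t_k)+V+o(e^{-K^2}), \tag{8}$$

where

$$W=\sum_i\left(A_i'\Phi(t_i)+B_i'\Phi(-t_i)\right)=O(M\lambda),\qquad 0\le V=O(M\lambda^2).$$

Note that $e^{-K^2}=o(\lambda^2)$, and that $e^{-K^2}=o(\varphi(t_i))$ on the square.

Take a local maximum in the square. By (7), $\varphi(t_i)=O(\lambda)$, so $|t_i|\to\infty$. Also

$$J_1\varphi(t_1)-J_2\varphi(t_2)=o(e^{-K^2}),$$

which forces $j_1j_2>0$. So the diagonal is a ghost, and after a reflection we may assume $j_1,j_2>0$.

If $t_i<0$, then (8) and $V\ge0$ give $\partial_i^2h>0$, which is impossible. Hence $t_1,t_2\to+\infty$. This proves the assertions on the position of the line.

For uniqueness, note that $1/\sin\beta_i\ge1+\eta M$ and $\beta_i<\pi/2$, so $\cos\beta_i$ is bounded away from zero. Since $t_i\to+\infty$, we obtain $W=-(1+o(1))W_0$, where

$$W_0=\sum_{i=1}^2\frac{\cos\beta_i}{r\sin^2\beta_i}$$

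has exact order $M\lambda$. By (7), every local maximum lies in the set

$$\left\{t;\ 0<t_i\le K,\ \ \tfrac12W_0\le j_i\varphi(t_i)\le2W_0\ \text{ for } i=1,2\right\}.$$

This set is a product of intervals. On it, $\varphi(t_i)$ has exact order $\lambda$, and the Hessian (8) equals $-\mathrm{diag}(J_it_i\varphi(t_i))+O(M\lambda^2)$. This matrix is negative definite, so the set contains at most one critical point. □

**Proof of Lemma 6.** Let $P=[0,\ell]\times[0,w]$ with $w\le\ell$. Then $w\sim d\to\infty$ and $\ell\sim D$. Fix $0<\delta<1/6$. Consider the lines through $(0,w(1+\xi_1))$ and $(\ell,-w\xi_2)$, with $\xi$ in the triangle

$$\xi_1\ge-\delta,\qquad \xi_2\ge-\delta,\qquad \xi_1+\xi_2\le1.$$

Their angle $\psi$ with the long sides satisfies $\tan\psi=w(1+\xi_1+\xi_2)/\ell\to0$. The short sides contribute at most $2/\cos\psi$ to $h$. So (1) gives, uniformly on the triangle,

$$\frac w\ell\,h=\frac{\Phi(w\xi_1\cos\psi)+\Phi(w\xi_2\cos\psi)}{1+\xi_1+\xi_2}+o(1).$$

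This is at most $1/(1-2\delta)+o(1)$ on the boundary and tends to $2/(1+2\delta)$ at $\xi=(\delta,\delta)$. The maximum over the triangle is therefore a local maximum $x$ of $h$ with

$$\frac w\ell\,h(x)\ge\frac2{1+2\delta}-o(1),\qquad \frac w\ell\,\mathrm{pr}(x)\ge\frac2{1+2\delta}-\frac1{1-2\delta}-o(1).$$

The line $x$ is not near $(0,0)$ or $(\ell,w)$. By Lemma 2, it is near $u=(0,w)$ and $v=(\ell,0)$. Lemma 5 applies with $\eta=1/2$, so $x$ is the only local maximum near these two vertices. The same holds for its mirror image. With Lemmas 2 and 3, this gives exactly six local maxima. Letting $\delta\to0$ and using Lemma 4 gives the height and the prominence.

For the size of $x$, fix $C>0$ and consider the points $z$ of the upper side with $|t_z|\le C$. By Lemma 5, $x$ crosses this side and $|t_u|\to\infty$, while $|t_u|\le K$. So $t_z$ covers all of $[-C,C]$, with $dz=(1+o(1))(D/d)|dt|$. The distance of these points from $u$ tends to infinity and is $o(\ell)$. Consequently their distances from the maxima at the other three sides and at the other diagonal tend to infinity.

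With probability tending to one, $z+E$ is thus assigned to $x$ or to the maximum at the upper side. The normals of these two lines differ by $o(1)$. So for $t_z\neq0$ the probability of assignment to $x$ tends to $p(t_z)$. The lower side behaves in the same way, and hence

$$m(x)\ge(2-o(1))\frac Dd\int_{-C}^Cp(t)\,dt.$$

Letting $C\to\infty$ matches the upper bound in Lemma 4.

Finally, the maximum at a short side receives at most $w$ from that side. As in (6), a point $z$ of another side can be assigned to it only if $|t_z|\le2\|E\|+1$. These points contribute $O(1)$. With Lemma 3, its size is $(1+o(1))d$. □

**Proof of Theorem 1.** a) Use the coordinates of (5) with $j_1,j_2>0$. Put $y_i=\sigma t_i$, so that $r\sin\theta=y_1+y_2$. On a small fixed square $\|y\|_\infty\le\delta$, the other vertices stay a positive distance from the line. By (1) and [1], formula (5) holds there with $\Delta\to0$ uniformly as $\sigma\to0$.

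Let $h_0=1/\sin\beta_1+1/\sin\beta_2$. Since $j_i>0$ and $\beta_i<\pi/2$, we can choose $\delta$ so that on the square:

- $A_i>B_i$ for $i=1,2$;
- $A_1+A_2$ is strictly decreasing in $\theta$;
- $A_1+B_2$ and $B_1+A_2$ are at most $h_0-\frac12\min(j_1,j_2)$.

Fix $0<\delta'\le\delta$. If $\delta'\le\|y\|_\infty\le\delta$, then $y_1+y_2\ge\delta'/2$ or $\min_iy_i\le-\delta'/2$. In the first case $A_1+A_2$ stays below $h_0$ by a fixed amount. In the second case one of the $F(t_i)$ tends to zero. Hence there is $c>0$ with $h\le h_0-c+o(1)$ on this region.

At $y_1=y_2=\sqrt\sigma$, however, $h\to h_0$. So a maximizer $x_\sigma$ over the square is interior, converges to $y=0$, and has prominence bounded away from zero. Since $h\le A_1+A_2+o(1)$, its height tends to $h_0$.

b) For fixed $P$ we have $R\to\infty$ and $d/\sqrt R\to0$. By [3], all $j_i$ are nonzero, so Lemma 5 applies to all diagonals with a common $\eta$. Lemmas 2, 3 and 5 give one local maximum for each edge, at most one for each ghost diagonal, and no others. Part a) gives existence at the ghost diagonals. □

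**Proof of Theorem 2.** a) Four vectors in the plane cannot have pairwise negative inner products. By Lemma 1, the graph of ghost diagonals contains no complete graph on four vertices. By the theorem of Turán (1941), a graph on $L$ vertices with this property has at most $L^2/3$ edges.

For the lower bound, take an equilateral triangle $V_0V_1V_2$ of side one, oriented counterclockwise. Put $e_i=V_{i+1}-V_i$, with indices modulo 3. Split $L-3=n_0+n_1+n_2$ as evenly as possible. Mark a group of $n_i$ points inside the side $[V_i,V_{i+1}]$, close to $V_i$, and regard them as vertices with angle $\pi$. Then $T_u=e_i$ for $u$ in group $i$, and $T_{V_{i-1}}=-e_i$. We have

$$e_i^\top(V_k-V_i)\ge\tfrac12\quad(k\ne i),\qquad -e_i^\top(V_i-V_{i-1})=\tfrac12 .$$

So both factors in Lemma 1 b) are positive for any two points of different groups. They are also positive for $V_{i-1}$ and any point of group $i$. The number of these pairs is

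$$n_0n_1+n_0n_2+n_1n_2+L-3=\left\lfloor\frac{(L-3)^2}3\right\rfloor+L-3=\left\lfloor\frac{L(L-3)}3\right\rfloor .$$

Now bend the sides slightly outward into circular arcs. This gives a convex $L$-gon and preserves the strict inequalities. A bisector cannot contain an adjacent vertex, and it does not change when a nonadjacent vertex moves. So finitely many further small moves give [3].

b) Normalize the length of $\Gamma$ to one, and let $\gamma$ be its counterclockwise arc length parametrization. Put

$$\Psi(s,t)=\gamma'(s)^\top(\gamma(t)-\gamma(s))\cdot\gamma'(t)^\top(\gamma(s)-\gamma(t)).$$

The vectors $T_u$ of $P_L$ converge uniformly to the unit tangents. The zero set of $\Psi$ has measure zero, since each normal line meets $\Gamma$ in only two points. By Lemma 1, $g(P_L)/L^2$ converges to half the measure of the open set $\{\Psi>0\}$.

If $\Gamma$ has constant width, every normal chord is a diameter, and any two diameters meet (see Yaglom and Boltyanskii 1961). So no two inward normal rays are disjoint, and $\Psi\le0$ by the argument of Lemma 1.

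Conversely, let $\omega(\alpha)$ be the width in the direction $a(\alpha)=(\cos\alpha,\sin\alpha)^\top$. Let $u,v$ be the points with outer normals $a$ and $-a$. Their tangents are $a'$ and $-a'$, and $\omega'=a'^\top(u-v)$. Hence $\Psi=\omega'(\alpha)^2$ at this pair. If the width is not constant, $\{\Psi>0\}$ is not empty. □

**Proof of Theorem 3.** By Lemmas 2 and 3, $\mathcal M$ consists of the $L$ maxima $x_e$ and of maxima near diagonals. Since $\ell_e\ge d$, Lemmas 3 and 4 give the following bounds, up to factors $1+o(1)$.

| | lower bound at an edge | upper bound at a diagonal |
|---|---|---|
| height | $d/(\sqrt{2\pi}\,\sigma)$ | $2D/d$ |
| size | $d$ | $8\sigma D/(\sqrt{2\pi}\,d)+o(d)$ |
| prominence | $d/(\sqrt{2\pi}\,\sigma)$ | $D/d$ |

In each row the ratio of the leading terms is $d^2/(\kappa D\sigma)$. This proves a).

In b) we have $d/D\le\kappa\sigma/d\to0$. By Lemmas 3 and 6, there are six local maxima, and the short sides and the diagonals attain the leading terms in the table. So the diagonals rank above the short sides. By Lemma 3 the long sides do too. This proves b).

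For c), the ratio $\mathrm{pr}/h$ is $1-o(1)$ at the maxima $x_e$ and at most $\frac12+o(1)$ at all others. □

**Proof of Corollary 1.** Let $\Delta_N$ be the largest difference between the empirical and the true probability of a half-plane. Half-planes form a Vapnik–Chervonenkis class, so $\Delta_N=O_P(N^{-1/2})$ (Dudley 1978). Integration by parts gives

$$\sup_x|H_N(x)-\mathbb EH_N(x)|\le2\rho(0)\Delta_N/s_N=o_P(1).$$

Moreover, $U\,\mathbb EH_N(a,b)=\int\rho(y)h(a,b+s_Ny)\,dy$. This converges uniformly to $h$, because $f$ is bounded and uniformly continuous. Thus $UH_N\to h$ uniformly in probability.

Suppose the maximum of $h$ over a compact set exceeds its maximum over the boundary of that set. Then, with probability tending to one, $H_N$ attains its maximum over the set in the interior. For a), apply this to the squares in the proof of Theorem 1 a), chosen inside the given neighborhoods.

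For b), apply it to small disjoint neighborhoods of the four nondegenerate maxima selected in Theorem 3 b). Their heights exceed $h(x_e)$ for each short side $e$. By the proof of Lemma 3, $h(x_e)$ is the maximum of $h$ over all lines near both endpoints of $e$. Uniform convergence preserves these strict inequalities. □
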